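# The Minima of Fractal Landscapes in Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When the trajectories of a control system separate faster than the discount factor decays, the objective of policy optimization can be fractal. We ask how the policies at the bottom of such a landscape behave. We prove that, after an arbitrarily small random perturbation of the cost, every local minimizer at which this separation holds uniformly drives the system to a periodic orbit. The result holds in every dimension and for tanh networks of any size. For expanding circle maps we also show that the minima are cusps which do not move under small changes of the cost or the discount. On the differentiable side of the threshold, we find the dimension of the law of the optimal policy. In a model with constant Lyapunov exponent $\lambda$ and discount $\gamma\ne e^{-\lambda}$, the optimal trajectory has entropy exactly $\min\{\lambda,(-\log\gamma-\lambda)_+\}$.

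## 1 Introduction

Wang, Herbert and Gao [1] related the regularity of the discounted objective $J(\theta)$ to the ratio
$$\alpha=\frac{-\log\gamma}{\lambda},$$
where $\gamma$ is the discount factor and $\lambda$ is the maximal Lyapunov exponent of the closed loop. If $\alpha<1$, then $J$ may be no better than $\alpha$-Hölder, and its gradient may not exist. This describes the landscape around a given parameter. An optimizer, however, looks for very special parameters. *If every available policy makes the system chaotic, is the trajectory of the best policy chaotic?*

One might expect so, since discounting gives almost no weight to late behavior. We show that the answer is decided by $\alpha$, and that it is negative in the fractal regime. Take the system $s_{t+1}=bs_t+\theta \pmod 1$, for which $\lambda=\log b$, with a randomly perturbed cost. Our results give the following picture.

| Exponent | Optimal trajectory | Its entropy | Law of the optimal parameter |
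|---|---|---|---|
| $\alpha<1$ | eventually periodic | $0$ | purely atomic |
| $1<\alpha<2$ | chaotic | $-\log\gamma-\lambda$ | singular, of dimension $\alpha-1$ |
| $\alpha>2$ | chaotic | $\lambda$ | absolutely continuous |

The first row comes from a comparison of two scales. A parameter change of size $e^{-\lambda n}$ can rewrite the trajectory after time $n$, and this part of the trajectory is worth about $\gamma^n$. When $\alpha<1$, the resulting change in the earlier costs is also only of order $\gamma^n$. A minimizer must therefore solve a new optimization problem at every time. A nonperiodic solution forces an exact tie between two futures, and we prove that such ties have probability zero.

Section 3 introduces the setting. Section 4 gives the periodicity theorem for general systems and policies. Section 5 treats both sides of the threshold in one dimension, and Section 6 works out the model above. Complete proofs are in the appendices.

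## 2 Related work

**Landscapes of chaotic control problems.** Work following [1] has studied the smoothing effect of exploration noise [2], the regularity of value functions [3], and distributional objectives [4]. It concerns regularity and learning, whereas we study the minimizers themselves.

**Extrema of fractal functions.** The closest precedent is the Takagi–Landsberg function $\sum_t\gamma^t\operatorname{dist}(2^tx,\mathbb Z)$. Mishura and Schied [5] showed that its maximizers are $1/3$ and $2/3$ for all $\gamma\in(1/2,1)$. Han and Schied [6] described the maximizers for all $\gamma$, and the thresholds $\alpha=1,2$ already appear in their results. These arguments use the binary expansion of one particular function. We treat typical smooth costs and nonlinear dynamics that change with the parameter. The dimension $\alpha-1$ has a Gaussian analogue in the regular points of the Burgers equation with Brownian or fractional Brownian data [7, 8].

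**Ergodic optimization.** Hunt and Ott [9] conjectured that undiscounted time averages are typically optimized by periodic orbits. Topological versions are proved in [10, 11]. Probabilistic versions are proved for analytic expanding circle maps in [12] and for subshifts of finite type in [13]. There the map is fixed and the optimization is over invariant measures. Our problem is different, and its answer depends on $\gamma$. From [10, 12, 13, 14] we borrow the plan of first proving zero entropy. Weighted sums along backward orbits and their finite-dimensional perturbations go back to Tsujii [15]; see also [16].

**Discounting and entropy.** For concave dynamic programs, the entropy of the optimal policy is at most a multiple of $-\log\gamma$ [17, 18]. Our objective is nonconvex and restricted to a policy class, and we obtain an equality.

## 3 Preliminaries

### 3.1 Policies and costs

States and actions lie in flat tori $\mathcal S=\mathbb T^d$ and $\mathcal A=\mathbb T^q$. A smooth problem on compact subsets of Euclidean space takes this form after a cutoff. The dynamics is $s_{t+1}=f(s_t,a_t)$, with $s_0$ fixed. A deterministic policy $\pi_\theta$, $\theta\in\mathbb R^p$, gives the closed loop $F_\theta(s)=f(s,\pi_\theta(s))$ and the trajectory $s_t(\theta)=F_\theta^t(s_0)$.

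Fix $\gamma\in(0,1)$. For a cost $g$ on $\mathcal S\times\mathcal A$, put
$$g_\theta(s)=g(s,\pi_\theta(s)),\qquad V^g_\theta(s)=\sum_{t\ge0}\gamma^tg_\theta(F_\theta^ts),\qquad J^g(\theta)=V^g_\theta(s_0).$$
We minimize $J=J^c$ under three assumptions.

- **(A.1)** The maps $f$ and $(\theta,s)\mapsto\pi_\theta(s)$ are smooth.
- **(A.2)** Each $\theta$ has a complex neighborhood to which the maps $\theta'\mapsto\pi_{\theta'}(s)-\pi_\theta(s)$ extend holomorphically, with a bound independent of $s$.
- **(A.3)** For an arbitrary $c_0\in C^2$, an arbitrary $\varepsilon_0>0$, and independent standard Gaussians $Z_k$,
$$c(z)=c_0(z)+\varepsilon_0\sum_{k\in\mathbb Z^{d+q}}\frac{Z_k}{(1+|k|)^{d+q+3}}\big(\cos 2\pi k\cdot z+\sin2\pi k\cdot z\big).$$

Assumption (A.2) covers linear policies and tanh networks, including those with redundant parameters. Some perturbation of the cost is necessary, since a constant cost makes every policy optimal.

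### 3.2 Fractal parameters

We use a uniform version of the condition $\lambda(\theta)>-\log\gamma$. Along an orbit $(x_t)$ of $F_\theta$, write $A_t=D_sF_\theta(x_t)$, $B_t=D_\theta F_\theta(x_t)$ and $A_{t,k}=A_{t+k-1}\cdots A_t$.

**Definition 3.1.** (Hyperbolic point) Let $K\ge1$ and $\beta=e^{-1/K}$. The point $(\theta,x_0)$ is *$K$-hyperbolic* if $\|A_t^{-1}\|\le K$ and there are projections $P_t$ with $A_tP_t=P_{t+1}A_t$ such that, for all $t,k\ge0$,
$$\|A_{t,k}(I-P_t)\|\le K\beta^{2k},\qquad \|A_{t,k}^{-1}P_{t+k}\|\le K(\beta^2\gamma)^k.$$

Thus the stable directions contract, and the unstable directions expand faster than $1/\gamma$.

**Definition 3.2.** (Fractal parameter) The parameter $\theta$ is *$K$-fractal* if $(\theta,s_0)$ is $K$-hyperbolic with $P_0\neq0$, and
$$S=\sum_{t\ge0}A_{0,t+1}^{-1}P_{t+1}B_t:\mathbb R^p\to\operatorname{im}P_0$$
has a right inverse of norm at most $K$. It is *fractal* if it is $K$-fractal for some $K$.

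Since $S=\lim_t A_{0,t}^{-1}P_t\,\partial_\theta s_t$, the last condition says that the parameters can excite every unstable direction. The definition involves only the trajectory of $\theta$. Nothing is assumed about the rest of the system.

## 4 Periodic Minima in the Policy Space

**Theorem 4.1.** (Periodicity of minima) *Assume (A.1)–(A.3). Almost surely, for every fractal parameter $\theta$ that locally minimizes $J$, the trajectory $s_t(\theta)$ converges to a periodic orbit. If there are no stable directions, the trajectory is eventually periodic.*

**Proof sketch of Theorem 4.1.** Steering the trajectory at a late time shows that $V^c_\theta$, although only Hölder, lies above a Lipschitz cone at each limit point of an optimal trajectory.

If the trajectory does not converge to a cycle, its limit set contains a *fork*: two distinct orbits $(x_t)_{t\in\mathbb Z}$ and $(y_t)_{t\in\mathbb Z}$ that stay close throughout the past. The series
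$$\Delta_{x,y}(g)=\sum_{t\in\mathbb Z}\gamma^t\big(g_\theta(y_t)-g_\theta(x_t)\big)\tag{1}$$
converges at $-\infty$ because expansion beats discounting. The cones force the tie $\Delta_{x,y}(c)=0$.

Each tie is a nontrivial linear condition on $c$, but there are uncountably many forks and parameters. We first exclude positive entropy, which would force arbitrarily many independent ties. The closure of the trajectory is then so thin that a tie can be broken by a perturbation which is locally constant near it. Along a suitable sequence of such perturbations, the optimal policy changes too little to restore the tie. Appendix B gives the proof.

**Example 4.2.** (Neural control of the cat map) On $\mathbb T^2$, let $f(s,a)=Ms+a$ with $M=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Let $\pi_\theta$ be a tanh network with an output bias, whose inputs are the sines and cosines of the coordinates. Suppose $\gamma>(3-\sqrt5)/2$.

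If $\sup_s\|D_s\pi_\theta\|$ is small, persistence of the hyperbolic splitting gives Definition 3.1. The restriction of $S$ to the bias is close to $(M-I)^{-1}P_0$, so $\theta$ is fractal. Almost surely, every local minimizer in this open set therefore places $s_0$ exactly on the stable curve of a periodic orbit. For each policy, these curves together have area zero.

**Example 4.3.** (Logistic model) For the model $F_\theta(s)=\theta s(1-s)$ of [1], a parameter $\theta\in(0,4)$ is fractal if $\partial_\theta s_t$ is unbounded and $|(F_\theta^k)'(s_t)|\ge K^{-1}e^{\lambda k}$ for all $t,k$, with $\lambda>-\log\gamma$. Almost surely, such a parameter can be a local minimizer only if its trajectory lands exactly on a repelling cycle.

## 5 The Law of the Optimal Policy

We now consider one state and one parameter, with every policy chaotic.

- **(A.4)** We have $d=p=1$ and $F_\theta'(s)>1$. The policy is $1$-periodic in $\theta$, and for each $s$ the map $\theta\mapsto F_\theta(s)$ is an increasing diffeomorphism of $\mathbb T$.

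Put $\ell=-\log\gamma$, and let $\lambda_-$ and $\lambda_+$ be the minimum and maximum of $\log F_\theta'(s)$. Let $D_n(\theta)=(F_\theta^n)'(s_0)$. If $\lambda(\theta)=\lim\frac1n\log D_n(\theta)$ exists, put $\alpha(\theta)=\ell/\lambda(\theta)$. Lifting trajectories to $\mathbb R$, define
$$I_n(\theta)=\{\theta':|s_n(\theta')-s_n(\theta)|\le1\}.$$
This is an interval of length $\asymp1/D_n(\theta)$, where $\asymp$ denotes equality up to constant factors.

**Theorem 5.1.** (Three regimes) *Assume (A.1)–(A.4). Almost surely $J$ has a unique global minimizer $\theta^*\in\mathbb T$. Let $\nu$ be its law.*

*(a) If $\ell<\lambda_-$, then $\nu$ is purely atomic. Almost surely, every local minimizer $\theta$ has an eventually periodic trajectory and satisfies*
$$J(\theta')-J(\theta)\asymp|\theta'-\theta|^{\alpha(\theta)}\quad\text{for $\theta'$ near $\theta$}.$$
*The same parameter remains a local minimizer under sufficiently small changes of $\gamma$ and of the cost in $C^1$. Likewise, $\theta^*$ remains the global minimizer.*

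*(b) If $\lambda_+<\ell<2\lambda_-$, then almost surely no local minimizer has an eventually periodic trajectory, and*
$$\nu(I_n(\theta^*))=\gamma^nD_n(\theta^*)\,e^{o(n)}.\tag{2}$$
*In particular, $\nu$ is singular and has no atoms. Its local dimension at $\theta^*$ is $\alpha(\theta^*)-1$ whenever $\lambda(\theta^*)$ exists.*

*(c) If $\ell>2\lambda_+$, then $\nu$ is absolutely continuous.*

**Proof sketch of (2).** The gradient varies by $O(\gamma^nD_n)$ on $I_n$, which bounds the probability that it vanishes there. For the reverse bound, parabolas replace the cones of Section 4. We show that every ergodic measure $\mu$ on the resulting contact set satisfies $h_\mu+\lambda_\mu\le\ell$, where $h_\mu$ is its entropy and $\lambda_\mu$ its Lyapunov exponent. Otherwise there would again be arbitrarily many ties. This inequality limits the number of intervals that can contain $\theta^*$. See Appendix C.

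**Remark 5.2.** Part (b) shows that the rate $1/\gamma$ in Theorem 4.1 is sharp.

## 6 A Solvable Task

Let $f(s,a)=bs+a\pmod1$ for an integer $b\ge2$, and let $\pi_\theta\equiv\theta$. Then $\lambda_\pm=\lambda=\log b$.

**Corollary 6.1.** (Entropy of the optimal trajectory) *Assume (A.3) and $\gamma\ne1/b$. Almost surely, the topological entropy of $F_{\theta^*}$ on the closure of the optimal trajectory is*
$$h^*=\min\{\lambda,\ (-\log\gamma-\lambda)_+\}.$$
*The law of $\theta^*$ has local dimension $h^*/\lambda$ almost everywhere.*

**Remark 6.2.** (Search without gradients) If $\gamma>1/b$, then almost surely an $\epsilon$-optimal policy can be found with $O(\log(1/\epsilon))$ evaluations of $J$. The constant depends on $c$.

To see this, use branch and bound, as in [19]. On a $b$-adic interval of level $n$, the objective oscillates by at most $C_0\gamma^n$, where $C_0$ is determined by $b$, $\gamma$ and a bound on $\|c\|_{C^1}$. At each level, subdivide only the intervals whose midpoint values are within $C_0\gamma^n$ of the best one. The interval containing $\theta^*$ always survives, so every surviving midpoint is $2C_0\gamma^n$-optimal. By Theorem 5.1(a), these midpoints lie within $O(b^{-n})$ of $\theta^*$. Their number is therefore bounded.

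## 7 Conclusion

The threshold at which a policy landscape can lose its gradient is also the threshold at which its minimizers become periodic. In the task of Section 6, the fractal minima are stable under changes of the cost and can be found quickly without derivatives.

Our results concern deterministic policies and a fixed initial state. They do not cover nonuniformly hyperbolic minimizers, or systems with unstable rates on both sides of a threshold. The value $\gamma=1/b$ in Corollary 6.1 is also left open.

## A Standard tools

Let $\mathcal E$ be the countable set of trigonometric polynomials on $\mathcal S\times\mathcal A$ with rational coefficients. Constants $C$ may change from line to line.

**(F1) Slicing.** Let $\psi_1,\dots,\psi_m$ be smooth and linearly independent. A measurable set $\mathcal B\subset C^2$ has probability zero if $\{w\in\mathbb R^m:g+w\cdot\psi\in\mathcal B\}$ is Lebesgue null for every $g$. Indeed, smooth functions lie in the Cameron–Martin space of (A.3). Hence $c=c^\perp+w\cdot\psi$, with $w$ a nondegenerate Gaussian vector independent of $c^\perp$. The sets to which we apply this are projections of Borel sets in Polish spaces, and so are universally measurable.

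**(F2) Branching.** Let $\mu$ be an ergodic measure of positive entropy for a continuous map of a compact metric space, extended to two-sided orbits. For every $\eta>0$ and almost every orbit $x$, uncountably many orbits stay within $\eta$ of $x$ at all times $t\le0$.

To see this, take a finite partition of diameter at most $\eta$ with entropy rate $h>0$. By Birkhoff's theorem, the conditional probability of the next $n$ observed symbols, given the past symbols, is $e^{-hn+o(n)}$. The conditional measures therefore have no atoms.

**(F3) Variational principle** [21, Chapter 9]. For a continuous map of a compact metric space, the topological pressure of a continuous function $\varphi$ is the supremum of $h_\mu+\int\varphi\,d\mu$ over ergodic $\mu$. The case $\varphi=0$ gives the topological entropy.

**(F4) Division with bounds** [20, Chapter II, Sections B and D]. The ring of holomorphic germs at a point of $\mathbb C^p$ is Noetherian. Moreover, let $u_1,\dots,u_r$ be holomorphic on a neighborhood $\Omega$ of that point. There are a smaller neighborhood and a constant $C$ with the following property. Every bounded holomorphic $u$ on $\Omega$ whose germ lies in the ideal $(u_1,\dots,u_r)$ can be written on the smaller neighborhood as $\sum v_iu_i$, with $|v_i|\le C\sup_\Omega|u|$.

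**Lemma A.1.** *Let $\Theta$ be compact. Almost surely, for every $\phi\in\mathcal E$ there is $C_\phi$ such that, for every minimizer $\theta$ of $J$ on $\Theta$ and every $\theta'\in\Theta$,*
$$|J^\phi(\theta')-J^\phi(\theta)|^2\le C_\phi\big(J(\theta')-J(\theta)\big).$$

*Proof.* The function $\Phi(w)=\min_\Theta J^{c+w\phi}$ is concave and Lipschitz. Such a function has a second-order expansion at almost every point, so by (F1) it almost surely has one at $0$. Then $\Phi'(0)=J^\phi(\theta)$, and for all $w$,
$$J(\theta')+wJ^\phi(\theta')\ge\Phi(w)\ge J(\theta)+wJ^\phi(\theta)-Cw^2.$$
Optimize over $w$. ∎

## B Proofs for Section 4

Fix an integer $K$ and a closed ball $\Theta$ with rational center and radius. Let $\mathcal M$ be the set of pairs $(g,\theta)$ such that:

- $\|g\|_{C^1}\le K$;
- $\theta$ is $K$-fractal and lies in the concentric closed ball of half the radius;
- $\theta$ minimizes $J^g$ on $\Theta$.

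There are countably many choices of $K$ and $\Theta$, so it suffices to treat pairs in $\mathcal M$.

Put $\kappa=\beta\gamma$ and $T(\theta,s)=(\theta,F_\theta s)$. The set $H\subset\Theta\times\mathcal S$ of $K$-hyperbolic points is forward invariant. A diagonal argument on the projections shows that $H$ and $\mathcal M$ are closed.

Choose $\tau\in(0,1]$ with $\gamma\operatorname{Lip}(T)^\tau<1$. Termwise estimation gives the Hölder bound
$$|V^g_\theta(s)-V^g_{\theta'}(s')|\le C\|g\|_{C^1}(|\theta-\theta'|+|s-s'|)^\tau.\tag{3}$$

### B.1 Supporting cones

**Lemma B.1.** *There is $\delta>0$ with the following property. Let $(\theta,x_0)\in H$, and let $\theta'\in\Theta$ satisfy $|\theta'-\theta|\le\delta$. Let $(y_t)$ be an orbit of $F_{\theta'}$ such that $u_t=y_t-x_t$ satisfies $|u_t|\le\delta$ for $0\le t\le n$. Then*
$$|u_t|\le C\big(\beta^t|(I-P_0)u_0|+\kappa^{n-t}+\varepsilon\big),\qquad \varepsilon=\max_{k<n}|F_{\theta'}(x_k)-F_\theta(x_k)|.$$

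*Proof.* Write $u_{t+1}=A_tu_t+r_t$, where $|r_t|\le C\delta|u_t|+\varepsilon$. Solving the stable part forward and the unstable part backward gives
$$\begin{aligned}u_t={}&A_{0,t}(I-P_0)u_0+A_{t,n-t}^{-1}P_nu_n\\&+\sum_{k<t}A_{k+1,t-k-1}(I-P_{k+1})r_k-\sum_{t\le k<n}A_{t,k+1-t}^{-1}P_{k+1}r_k.\end{aligned}\tag{4}$$
Let $\omega_t$ be the bracket in the statement. We have $\omega_k\le\beta^{k-t}\omega_t$ for $k\le t$ and $\omega_k\le\kappa^{t-k}\omega_t$ for $k\ge t$. For any weight with these two properties, the sums in (4) are bounded by $C\omega_t\max_k|r_k|/\omega_k$. Thus $\max|u_t|/\omega_t\le C+C\delta\max|u_t|/\omega_t$. Take $\delta$ small. ∎

**Lemma B.2.** *There is $L$ such that, for $(g,\theta)\in\mathcal M$, $(\theta',y)\in H$ and $n\ge0$,*
$$V^g_\theta(s_n)\le V^g_{\theta'}(y)+L\big(|s_n-y|+|\theta-\theta'|^\tau+\kappa^{\tau n}\big),\qquad s_n=s_n(\theta).$$

*Proof.* Since $V^g$ is bounded, we may assume that $n$ is large and that $r=|s_n-y|$ and $|\theta-\theta'|$ are small.

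We first find states that can be reached at time $n$. Given a small $\zeta\in\operatorname{im}P_n$, we seek $v$ such that $u_t=s_t(\theta+v)-s_t$ satisfies $P_nu_n=\zeta$. Here $u_0=0$ and $r_k=B_kv+N_k(v,u_k)$, where $N_k$ vanishes to second order, uniformly in $k$. It suffices to solve (4), with its first term dropped, together with the condition $P_0u_0=0$:
$$S_nv=A_{0,n}^{-1}\zeta-\sum_{k<n}A_{0,k+1}^{-1}P_{k+1}N_k.$$
Here $S_n$ is the $n$th partial sum of $S$. For large $n$ it has a right inverse of norm at most $2K$, which we use to solve for $v$.

Use the norm $\max\{\kappa^{-n}|v|,\max_t\kappa^{t-n}|u_t|\}$. For prescribed $(N_k)$, the linear equations have a solution of norm at most $C(|\zeta|+\max_k\kappa^{k-n}|N_k|)$. On a small ball the nonlinearity has a small Lipschitz constant. The contraction principle therefore gives a solution, Lipschitz in $\zeta$ uniformly in $n$, with
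$$|v|\le C\kappa^n|\zeta|,\qquad|u_t|\le C\kappa^{n-t}|\zeta|.$$
By (4), the Lipschitz constant of $\zeta\mapsto(I-P_n)u_n$ on a ball of radius $\eta$ is $O(\kappa^n+\eta)$. The reached states thus form a graph of small slope through $s_n$, over a ball of fixed radius in $\operatorname{im}P_n$.

The same fixed-point argument, with $v=0$, infinite horizon and weight $\beta^t$, gives the local stable manifold of $y$. It is a graph of small slope over a ball of fixed radius in the stable space. Its points $\tilde y$ satisfy $|F_{\theta'}^t\tilde y-F_{\theta'}^ty|\le C|\tilde y-y|$ for all $t$.

The stable space consists of the vectors whose forward iterates are bounded. It is therefore uniquely determined, and by compactness it is continuous on $H$. Hence the two graphs are uniformly transverse. They meet at a point $\tilde y=s_n(\tilde\theta)$, where $\tilde\theta=\theta+v\in\Theta$ and $|\zeta|+|\tilde y-y|\le Cr$. Minimality gives
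$$0\le\gamma^{-n}\big(J^g(\tilde\theta)-J^g(\theta)\big)\le Cr\sum_{t<n}\beta^{n-t}+V^g_{\tilde\theta}(\tilde y)-V^g_\theta(s_n).$$
Finally, (3) and the choice of $\tilde y$ give $V^g_{\tilde\theta}(\tilde y)\le V^g_{\theta'}(y)+Cr+C|\tilde\theta-\theta'|^\tau$. ∎

For any cost $g$, let $G(g)$ be the set of $(\theta,x_0)\in H$ such that
$$V^g_\theta(x_t)\le V^g_{\theta'}(y)+L\big(|x_t-y|+|\theta-\theta'|^\tau\big)\quad\text{for all }t\ge0,\ (\theta',y)\in H.\tag{5}$$
This set is compact and forward invariant. If $(g,\theta)\in\mathcal M$, it contains all limit points of $(\theta,s_t(\theta))$.

### B.2 Forks

A *fork* is a pair of distinct two-sided orbits $x,y$ of the same $F_\theta$, lying in $H$, with $|x_t-y_t|\le\delta$ for all $t\le0$. Lemma B.1 gives $|x_{-n}-y_{-n}|\le C\kappa^n$. So (1) converges, and
$$\Delta_{x,y}(g)=\gamma^{-n}\big(V^g_\theta(y_{-n})-V^g_\theta(x_{-n})\big)+O(\beta^n\|g\|_{C^1}).\tag{6}$$
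Applying (5) in both directions yields
$$\Delta_{x,y}(g)=0\quad\text{for every fork in }G(g).\tag{7}$$
By dominated convergence, $\Delta_{x,y}$ is continuous along uniformly convergent sequences of functions with bounded Lipschitz constants.

Let $\sigma$ denote the shift, $(\sigma x)_t=x_{t+1}$.

**Lemma B.3.** *Let $\mathcal Y$ be a finite set of orbits, any two of which form a fork, and let $x\in\mathcal Y$ be nonperiodic. Put $W(y)=\gamma^j$ if $\sigma^jy=x$, and $W(y)=0$ if there is no such $j$. Then there are smooth functions $\psi$ of the state for which $\Delta_{y,y'}(\psi)$ is arbitrarily close to $W(y')-W(y)$, simultaneously for all $y,y'\in\mathcal Y$.*

*Proof.* Let $\varrho(y,x)=\sup_{t\le0}|y_t-x_t|$. We first claim that
$$\liminf_{j\to-\infty}\varrho(\sigma^jy,x)>0\qquad(y\in\mathcal Y).\tag{8}$$
Otherwise, since $y$ and $x$ are asymptotic in the past, $\varrho(\sigma^{j_i}x,x)\to0$ for some $j_i\to-\infty$. Fix $j<0$ with $\varrho(\sigma^jx,x)\le\delta$. Then $x_{t+j}-x_t\to0$ as $t\to-\infty$. For every $t\le0$ it follows that
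$$x_{t+j}-x_t=\lim_i(x_{t+j+j_i}-x_{t+j_i})=0.$$
So $x$ is periodic, a contradiction.

Now put $\chi(r)=(1-r/\eta)_+$ and
$$\psi_k(s)=\gamma^k\chi\Big(\max_{0\le t\le k}|F_\theta^ts-x_{t-k}|\Big).$$
In (1) for $\Delta_{y,y'}(\psi_k)$, the term with $t=j-k$ is bounded by $\gamma^j$ if $j\ge0$, and by $C\beta^{|j|}/\eta$ if $j<0$. Hence
$$\lim_{k\to\infty}\Delta_{y,y'}(\psi_k)=\sum_{j\in\mathbb Z}\gamma^j\big[\chi(\varrho(\sigma^jy',x))-\chi(\varrho(\sigma^jy,x))\big].$$
By (8), for small $\eta$ all terms below a fixed index vanish. As $\eta\to0$, the sum therefore tends to $W(y')-W(y)$. Finally, mollify the Lipschitz function $\psi_k$. ∎

At least one orbit of a fork is nonperiodic, say $x$. Then $W(x)=1\ne W(y)$. Consequently, **for every fork, $\Delta_{x,y}$ is nonzero on functions of the state.**

### B.3 Zero entropy

**Proposition B.4.** *Almost surely, $T$ has zero topological entropy on $G(c)$.*

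*Proof.* Fix $m$ with $\beta^m<\kappa^{(p+d)/\tau}$. Suppose that $G(g)$ has positive entropy. By (F3) and (F2), it contains uncountably many orbits, any two of which form a fork. At most one of them is periodic, and each has only countably many shifts. So we can select nonperiodic orbits $x^0,\dots,x^m$, none a shift of another. By Lemma B.3 and density, there are $\psi_1,\dots,\psi_m\in\mathcal E$ with
$$|\Delta_{x^0,x^i}(\psi_l)-\mathbf 1_{i=l}|\le\frac1{2m}\qquad(1\le i,l\le m).\tag{9}$$
In particular, the $\psi_l$ are linearly independent.

Fix one of the countably many such tuples $\psi$, a cost $g_0$, and a bounded range for $w\in\mathbb R^m$. By (F1), it suffices to show that the $w$ for which $G(g_0+w\cdot\psi)$ contains a configuration satisfying (9) form a null set.

Take two such values $w,w'$, with costs $g,g'$ and configurations $(\theta,x^i)$, $(\theta',y^i)$. Suppose that
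$$|\theta-\theta'|+|x^0_{-n}-y^0_{-n}|\le\kappa^{n/\tau}.$$
By (3), and by (5) at $(\theta',y^0_{-n})$,
$$V^{g'}_\theta(x^0_{-n})\le V^{g'}_{\theta'}(y^0_{-n})+C\kappa^n\le V^{g'}_\theta(x^i_{-n})+C\kappa^n.$$
Thus $\Delta_{x^0,x^i}(g')\ge-C\beta^n$ by (6), whereas $\Delta_{x^0,x^i}(g)=0$ by (7). Subtracting and using (9) gives
$$w'_i-w_i\ge-\tfrac12|w-w'|_\infty-C\beta^n.$$
The same holds with $w$ and $w'$ exchanged, so $|w-w'|_\infty\le C\beta^n$.

Partition $\Theta\times\mathcal S$ into $O(\kappa^{-n(p+d)/\tau})$ cells of diameter $\kappa^{n/\tau}$, and sort the values $w$ by the cell containing $(\theta,x^0_{-n})$. Their total outer measure is at most $C\kappa^{-n(p+d)/\tau}\beta^{mn}$, which tends to zero. ∎

**Lemma B.5.** *Suppose that $G(g)$ has zero entropy, and let $\epsilon,\eta>0$. There are a $C^1$-neighborhood $U$ of $g$ and a constant $C$ with the following property. For every $n$, the segments*
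$$(\theta,s_t(\theta),\dots,s_{t+n}(\theta)),\qquad t\ge0,\quad g'\in U,\quad(g',\theta)\in\mathcal M,$$
*and their limits can be split into at most $Ce^{\epsilon n}$ classes of diameter at most $\eta$ in the maximum metric.*

*Proof.* For some $N$, cover $G(g)$ by at most $e^{\epsilon N}$ open sets, in each of which $T$-orbits stay $\eta$-close for $N$ steps. There are $U$ and $t_0$ such that all the points $(\theta,s_t(\theta))$ above with $t\ge t_0$ lie in their union. Otherwise, passing to a limit in Lemma B.2 would give a point of $G(g)$ outside the union.

Classify a segment by the sets that it visits at intervals of $N$ steps. Its first $t_0$ steps cost only a constant factor. Taking closures of the classes includes the limits. ∎

### B.4 Proof of Theorem 4.1

Let $\mathcal Z$ be a Borel set of costs of probability one on which Lemma A.1 and Proposition B.4 hold. Let $g\in\mathcal Z$ and $(g,\theta)\in\mathcal M$.

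**Step 1: finding a fork.** This is the classical argument for expansive maps [22]. Suppose that some $i<j$ satisfy $|s_{i+t}-s_{j+t}|\le\delta$ for all $t\ge0$. Lemma B.1 bounds this distance by $C\beta^t$, and by zero if there are no stable directions. The conclusion of the theorem then follows.

Suppose instead that there is no such pair. In particular, the states $s_t$ are distinct. By compactness, some pairs stay $\delta$-close for arbitrarily long times. Shift each pair to the last time before it separates, and pass to a limit. This gives a fork $x,y$ in the limit set of the trajectory.

**Step 2: a locally constant perturbation.** Let $X$ be the closure of the trajectory. Apply Lemma B.5 with $\eta=\delta$ to segments of length $2n$, and Lemma B.1 to their midpoints. This covers $X$ by $n+Ce^{2\epsilon n}$ sets of diameter $C\beta^n$. Taking $\epsilon$ small, we see that $\phi(X)$ is Lebesgue null for every smooth $\phi:\mathcal S\to\mathbb R$.

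Choose a function $\phi\in\mathcal E$ of the state with $\Delta_{x,y}(\phi)\neq0$. Cover $\phi(X)$ by a finite union $O$ of open rational intervals of small total length. For each such $O$, fix a smooth $1$-Lipschitz function $\chi_O$ with $\chi_O'=0$ on $O$ and $|\chi_O-\mathrm{id}|\le2|O|$. If $|O|$ is small, then $\psi=\chi_O\circ\phi$ satisfies, for some rational $\eta\in(0,\delta]$,
$$\Delta_{x,y}(\psi)\ne0,\qquad\psi\text{ is constant on the closed $\eta$-ball about each }s_t.\tag{10}$$

There are countably many possible pairs $(\psi,\eta)$. Fix one. Let $\mathcal B$ be the set of $g\in\mathcal Z$ that admit a *witness* $(\theta,x,y)$. This means that $(g,\theta)\in\mathcal M$, the states $s_t(\theta)$ are distinct, and $x,y$ is a fork in their limit set for which (10) holds.

By (F1), it remains to prove that $\mathcal W=\{w\in\mathbb R:g_0+w\psi\in\mathcal B\}$ is null for each $g_0$. Choose a witness for each $w\in\mathcal W$.

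**Step 3: different costs with close witnesses.** Fix an integer $j\ge1$ and put $\epsilon=1/(6j)$. Cover $\mathcal W$ by countably many intervals of length at most one on which Lemma B.5 holds with diameter $\min(\eta,1/j)$. In each interval, classify $w$ by the classes of the three segments $(s_t)_{0\le t\le n}$, $(x_t)_{|t|\le n}$ and $(y_t)_{|t|\le n}$.

There are at most $Ce^{5\epsilon n}$ classes. Those whose diameter in $\mathbb R$ is at most $2e^{-n/j}$ have total outer measure at most $Ce^{-\epsilon n}$. By Borel–Cantelli, almost every $w\in\mathcal W$ has, for every $j$, a classmate $w_j$ at some level $n_j\ge j$ with
$$e^{-n_j/j}\le|w_j-w|\le1.\tag{11}$$

We show that no such $w$ exists. Write $g,(\theta,x,y)$ for its cost and witness, and $g_j,(\theta_j,x^j,y^j)$ for those of $w_j$. Note that $\theta_j\to\theta$.

By (10), $|J^\psi(\theta_j)-J^\psi(\theta)|\le C\gamma^{n_j}$. Since $\theta_j$ minimizes $J^g+(w_j-w)J^\psi$, it follows that $J^g(\theta_j)-J^g(\theta)\le C\gamma^{n_j}$. Lemma A.1 now gives
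$$|J^\phi(\theta_j)-J^\phi(\theta)|\le C_\phi\gamma^{n_j/2}\qquad(\phi\in\mathcal E).\tag{12}$$

**Step 4: the policies are exponentially close on $X$.** Write $s_t=s_t(\theta)$ and
$$\varepsilon_j=\sup_t|\pi_{\theta_j}(s_t)-\pi_\theta(s_t)|.$$
Then $\varepsilon_j\to0$. Apply (F4) to the ideal generated by the coordinates of all the maps $\theta'\mapsto\pi_{\theta'}(s_t)-\pi_\theta(s_t)$. By (A.2), there is $N$ such that, for large $j$,
$$\varepsilon_j\le C\max_{t\le N}|\pi_{\theta_j}(s_t)-\pi_\theta(s_t)|.\tag{13}$$

We claim that $\varepsilon_j\le\gamma^{n_j/4}$ for large $j$. Suppose that this fails along a subsequence. Let $z_t$ and $z_t^j$ be the state–action trajectories of $\theta$ and $\theta_j$. By Lemma B.1, $|z_t^j-z_t|\le C\varepsilon_j$ for $t\le n_j/2$. Along a further subsequence, $(z^j_t-z_t)/\varepsilon_j$ converges to some $v_t$ for every $t$.

The sequence $(v_t)$ is bounded. It is nonzero, because the right side of (13) is at most $C\max_{t\le N}|z^j_t-z_t|$. Divide (12) by $\varepsilon_j$. The terms with $t>n_j/2$ contribute $o(1)$, and dominated convergence gives
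$$\sum_{t\ge0}\gamma^t\nabla\phi(z_t)\cdot v_t=0.$$
By density this holds for every $\phi\in C^1$. Take $\phi(z)=r\chi((z-z_t)/r)$, with $\chi$ compactly supported and $\nabla\chi(0)=v_t$, and let $r\to0$. Since the points $z_t$ are distinct, we obtain $v_t=0$ for every $t$. This contradiction proves the claim.

**Step 5: the tie is broken.** The orbits $x,y$ lie in $X$, where the two policies differ by at most $\varepsilon_j$. Apply Lemma B.1 on $[-n_j,n_j]$. For some $\rho<1$ and all $|t|\le n_j/2$, the states and actions of $x^j,y^j$ are within $C\rho^{n_j}$ of those of $x,y$.

Choose $a\in(0,1/2)$ with $\gamma^{-a}\rho<1$. Splitting (1) at $|t|=an_j$ gives
$$|\Delta_{x^j,y^j}(g_j)-\Delta_{x,y}(g_j)|\le C\big((\gamma^{-a}\rho)^{n_j}+\beta^{an_j}+\gamma^{an_j}\big).$$
By (7), $\Delta_{x^j,y^j}(g_j)=0$ and $\Delta_{x,y}(g_j)=(w_j-w)\Delta_{x,y}(\psi)$. Hence $|w_j-w|$ decays at a fixed exponential rate in $n_j$. This contradicts (11), so $\mathcal W$ is null. ∎

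## C Proofs for Sections 5 and 6

### C.1 Distortion and uniqueness

Dots denote derivatives in $\theta$. From $\dot s_{t+1}=F_\theta'(s_t)\dot s_t+B_t$, with $B_t$ positive and bounded away from zero, we obtain for $t\ge1$
$$\dot s_t\asymp D_t,\qquad\dot s_t>\dot s_{t-1},\qquad|\ddot s_t|\le CD_t^2,\qquad|\partial_\theta\log D_t|\le C\dot s_t.$$
Integrating the last bound shows that $D_t(\theta')\asymp D_t(\theta)$ for $t\le n$ and $\theta'\in I_n(\theta)$. So $I_n(\theta)$ extends a distance $\asymp1/D_n(\theta)$ on each side of $\theta$. Since $s_j-s_i$ is strictly increasing in $\theta$ for $j>i$, only countably many parameters have eventually periodic trajectories.

By Lemma A.1, almost surely any two global minimizers $\theta,\theta'$ have the same value of $J^\phi$ for all $\phi\in\mathcal E$. Their discounted state–action occupation measures therefore agree. This common measure has an atom at $(s_0,\pi_\theta(s_0))$ and is carried by the graph of $\pi_{\theta'}$. Hence $F_\theta(s_0)=F_{\theta'}(s_0)$, and $\theta=\theta'$ by (A.4).

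### C.2 Proof of Theorem 5.1(a)

Every parameter is fractal, with $P_t=I$ and $S>0$. Theorem 4.1 gives eventual periodicity, so $\nu$ is purely atomic.

Fix one of the countably many eventually periodic parameters $\theta$. Let $\psi\ge0$ be a smooth function of the state that vanishes exactly on its finite trajectory. Fix a small $\eta>0$. For $\theta'\ne\theta$ nearby, let $n$ be the first time at which the lifted trajectories are more than $\eta$ apart. Their distance is then at most $C\eta$, so $\psi(s_n(\theta'))$ is bounded below. Thus
$$\gamma^{-n}\big(J^\psi(\theta')-J^\psi(\theta)\big)\ge C^{-1}.$$
Also $|\theta'-\theta|\asymp1/D_n(\theta)\asymp e^{-\lambda(\theta)n}$, so $\gamma^n\asymp|\theta'-\theta|^{\alpha(\theta)}$.

For any $g$, the $t$th term of $\gamma^{-n}(J^g(\theta')-J^g(\theta))$ is bounded by
$$C\|g\|_{C^1}\,\gamma^{t-n}\min\{1,e^{-\lambda_-(n-t)}\}.$$
Since $\ell<\lambda_-$, this normalized difference is bounded, and it is continuous in $(g,\gamma)$ uniformly in $\theta'$.

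On each line $g+\mathbb R\psi$, the costs for which $\theta$ is a local minimizer form an upward closed set. By (F1), almost surely $c$ is not its endpoint. So if $\theta$ locally minimizes $J^c$, it also locally minimizes $J^{c-w\psi}$ for some $w>0$. The normalized difference for $c$ is then at least $w/C$ near $\theta$. This proves the cusp estimate and its persistence.

For $\theta^*$, uniqueness gives a positive gap outside this neighborhood. That gap also persists. ∎

### C.3 The upper bound in (2), and part (c)

Suppose $\ell>\lambda_+$. Then $J^g$ is $C^1$. Estimate the terms with $t\le n$ by their second derivatives, and the others by their first derivatives. For $\theta'\in I_n(\theta)$, this gives
$$|\dot J^g(\theta')-\dot J^g(\theta)|\le C\|g\|_{C^2}\,r_n(\theta),\qquad r_n=D_n^{-1}\sum_{t\le n}\gamma^tD_t^2.$$

The Gaussian variable $\dot J(\theta)$ has positive variance. Otherwise the positive atomic measure $\sum_t\gamma^t\dot s_t\delta_{s_t}$ would annihilate the derivative of every trigonometric polynomial, and so would be a multiple of Lebesgue measure. By continuity, the variance is bounded below on $\mathbb T$.

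In particular, almost surely none of the countably many eventually periodic parameters is critical. Moreover,
$$\mathbb P\big(\theta^*\in I_n(\theta),\ \|c\|_{C^2}\le R\big)\le CR\,r_n(\theta).$$
If $\ell>2\lambda_+$, then $r_n\le C|I_n|$, and letting $R\to\infty$ proves (c).

In general, take $R=n$. Since $\|c\|_{C^2}$ has Gaussian tails and $r_n\ge e^{-\lambda_+n}$,
$$\nu(I_n(\theta))\le Cn\,r_n(\theta).\tag{14}$$
In case (b), $r_n\asymp\gamma^nD_n$. This is the upper bound in (2).

### C.4 The lower bound in (2)

Assume $\lambda_+<\ell<2\lambda_-$, and now put $\rho=e^{\ell-2\lambda_-}<1$. Choose $\tau\in(0,1]$ with $(1+\tau)\lambda_+<\ell$. Termwise differentiation shows that $V^g$ is $C^{1+\tau}$ in $(\theta,s)$, with norm at most $C\|g\|_{C^2}$. Define
$$R^g_\theta(x,u)=V^g_\theta(x+u)-V^g_\theta(x)-(V^g_\theta)'(x)u.$$

**Lemma C.1.** *For each $K$ there is $L$ such that, if $\|g\|_{C^2}\le K$ and $\theta$ globally minimizes $J^g$, then $R^g_\theta(s_n,u)\ge-L(u^2+1/D_n)$ for all $u\in\mathbb R$ and $n\ge1$.*

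*Proof.* We may assume $|u|\le1$. Choose $v$ with $s_n(\theta+v)=s_n+u$. Then $|v|\asymp|u|/D_n$ and $\dot s_nv=u+O(u^2)$.

Let $Q$ be the sum of the first $n$ terms of $J^g$. On $I_n(\theta)$ we have $|\ddot Q|\le C\gamma^nD_n^2$. Since $\dot J^g(\theta)=0$, we also have $\gamma^{-n}\dot Q(\theta)=-(V^g_\theta)'(s_n)\dot s_n+O(1)$. Taylor's formula now gives
$$0\le\gamma^{-n}\big(J^g(\theta+v)-J^g(\theta)\big)=R^g_\theta(s_n,u)+O(u^2+|v|).\qquad∎$$

Fix an integer $K$. Let $G_2(g)$ be the compact, forward invariant set of $(\theta,x_0)$ with $R^g_\theta(x_t,u)\ge-Lu^2$ for all $t\ge0$ and all $u$.

**Proposition C.2.** *Almost surely, every ergodic measure $\mu$ on $G_2(c)$ satisfies $h_\mu+\lambda_\mu\le\ell$, where $\lambda_\mu=\int\log F_\theta'(s)\,d\mu$.*

*Proof.* **A second-order fork sum.** Define forks as before, omitting the requirement that they lie in $H$ and taking $\delta e^{\lambda_+}<1/2$. For a fork $x,y$, put $u_t=y_t-x_t$ for $t\le0$. Define $\Lambda_t$ for $t\in\mathbb Z$ by $\Lambda_0=1$ and $\Lambda_{t+1}=F_\theta'(x_t)\Lambda_t$.

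Since $u_{t+1}=F_\theta'(x_t)u_t(1+O(u_t))$, there is $\xi$ with $u_t=\Lambda_t\xi+O(\Lambda_t^2)$ as $t\to-\infty$. By bounded distortion, different partners $y$ of $x$ have different nonzero values of $\xi$. Set
$$\Gamma_{x,y}(g)=\sum_{t\in\mathbb Z}\gamma^t\big[g_\theta(y_t)-g_\theta(x_t)-g_\theta'(x_t)\Lambda_t\xi\big].$$
Restricting the sum to $t\ge-n$ and replacing $\xi$ by $u_{-n}/\Lambda_{-n}$ changes it by $O(\gamma^{-n}\Lambda_{-n}^2\|g\|_{C^2})$. Therefore
$$\Gamma_{x,y}(g)=\gamma^{-n}R^g_\theta(x_{-n},u_{-n})+O(\rho^n\|g\|_{C^2}).\tag{15}$$

**Excess entropy forces ties.** Suppose that an ergodic $\mu$ on $G_2(g)$ has $h_\mu+\lambda_\mu>\ell$. Then $h_\mu>0$, and $\theta$ is constant $\mu$-almost everywhere. Let $G\subset\mathbb R$ be the lift of the corresponding fiber, and drop $g,\theta$ from the notation. For $x,x+u\in G$,
$$R(x,u)+R(x+u,-u)=\big(V'(x+u)-V'(x)\big)u.$$
Hence $M(x)=V'(x)+2Lx$ is nondecreasing on $G$, and
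$$-Lu^2\le R(x,u)\le\big(M(x+u)-M(x)\big)u.$$

Extend $M$ by linear interpolation, and let $dM$ be its Stieltjes measure. Two standard facts hold at $\mu$-almost every $x$ as $r\to0$. First, $dM(B(x,r))/\mu(B(x,r))$ has a finite limit [23, Theorem 2.12]. Second, $\mu(B(x,r))=r^{h_\mu/\lambda_\mu+o(1)}$, by the local entropy formula [24] and bounded distortion.

Choose $a<h_\mu/\lambda_\mu\le1$ with $(1+a)\lambda_\mu>\ell$. For almost every $x$ we then have
$$|R(x,u)|\le C_x|u|^{1+a}\qquad(x+u\in G,\ |u|\le1).$$
For a typical two-sided orbit $x$, the constants $C_{x_{-n}}$ are bounded along a subsequence, and $\Lambda_{-n}=e^{-\lambda_\mu n+o(n)}$. So (15) gives $\Gamma_{x,y}(g)=0$ for every partner $y$ of $x$ in $G_2(g)$. By (F2), there are uncountably many partners.

**The ties are independent.** Select partners $y^1,\dots,y^m$, with coordinates $\xi_1,\dots,\xi_m$. Since $\mu$ has no atoms, a typical $x$ has $x_j\ne x_0$ for all $j\ne0$. By recurrence, $\sigma^{-k}x\to x$ coordinatewise along a sequence $k\to\infty$.

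Let $\chi$ be smooth, compactly supported, and zero near $0$. For large $k$, put
$$\psi(s)=\gamma^k\chi\big((s-x_{-k})/\Lambda_{-k}\big).$$
The term $t=j-k$ of $\Gamma_{x,y^i}(\psi)$ is $O(\rho^{|j|})$ for $j\le0$ and $O((\gamma e^{\lambda_+})^j)$ for $j>0$, uniformly in $k$. Along our sequence, each term with $j\ne0$ eventually vanishes, because the support of $\psi$ shrinks to $x_0$. The term with $j=0$ tends to $\chi(\xi_i)$. We can therefore find $\psi_1,\dots,\psi_m\in\mathcal E$ with
$$|\Gamma_{x,y^i}(\psi_l)-\mathbf 1_{i=l}|\le\frac1{2m}.$$

**Many ties have probability zero.** Fix $\psi$, a cost $g_0$, and a bounded range for $w$. Consider two costs $g=g_0+w\cdot\psi$ and $g'=g_0+w'\cdot\psi$ that admit such configurations, with base orbits $(\theta,x)$ and $(\theta',x')$. If $|\theta-\theta'|+|x_{-n}-x'_{-n}|\le e^{-2\lambda_-n/\tau}$, then
$$R^{g'}_\theta(x_{-n},u^i_{-n})\ge R^{g'}_{\theta'}(x'_{-n},u^i_{-n})-Ce^{-2\lambda_-n}\ge-Ce^{-2\lambda_-n}.$$
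Thus $\Gamma_{x,y^i}(g')\ge-C\rho^n$, whereas $\Gamma_{x,y^i}(g)=0$. As in Proposition B.4, subtraction and symmetry give $|w-w'|_\infty\le C\rho^n$.

These values of $w$ therefore have outer measure at most $Ce^{4\lambda_-n/\tau}\rho^{mn}$. This tends to zero if $m$ was chosen large enough, and (F1) completes the proof. ∎

We can now prove the lower bound. Let $g$ satisfy Proposition C.2, with $\|g\|_{C^2}<K$, and let $\epsilon>0$. By (F3), the pressure of $\log(\gamma F')$ on $G_2(g)$ is at most zero. So for some $N$ there is a finite open cover $\{O_i\}$ of $G_2(g)$, with orbits in each $O_i$ staying $\delta$-close for $N$ steps, such that
$$\sum_i\sup_{O_i}\gamma^N(F_\theta^N)'(s)\le e^{\epsilon N}.$$
Here $\delta$ may be as small as we wish.

By Lemma C.1 and compactness, there are $t_0$ and a $C^2$-neighborhood $U$ of $g$ such that the optimal trajectories for costs in $U$ stay in $\bigcup O_i$ after time $t_0$. Classify their parameters by a fixed fine partition of $\mathbb T$ and by the sets $O_i$ visited at the times $t_0,t_0+N,\dots$ up to $n$. The resulting classes $\mathcal C$ satisfy
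$$\sum_{\mathcal C}\sup_{\mathcal C}\gamma^nD_n\le Ce^{\epsilon n}.$$
For small $\delta$, induction on time shows that the lifted trajectories in one class also stay $\delta$-close. Hence $\mathcal C\subset I_n(\theta)$ for every $\theta\in\mathcal C$.

If a class contains some $\theta$ with $\nu(I_n(\theta))\le e^{-2\epsilon n}\gamma^nD_n(\theta)$, its own $\nu$-measure obeys the same bound. Summing over these classes,
$$\mathbb P\big(c\in U,\ \nu(I_n(\theta^*))\le e^{-2\epsilon n}\gamma^nD_n(\theta^*)\big)\le Ce^{-\epsilon n}.$$
Countably many such neighborhoods, over all integers $K$, cover almost every cost. Borel–Cantelli, followed by $\epsilon\to0$, gives the lower bound in (2).

Since $|I_n|\asymp1/D_n$, the lower and upper local dimensions of $\nu$ lie almost everywhere in $[\ell/\lambda_+-1,\ \ell/\lambda_--1]\subset(0,1)$. They equal $\alpha(\theta^*)-1$ when $\lambda(\theta^*)$ exists. This completes the proof of Theorem 5.1. ∎

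### C.5 Proof of Corollary 6.1

The case $\ell<\lambda$ is Theorem 5.1(a), so assume $\ell>\lambda$.

If $\ell<2\lambda$, every invariant measure on the closure of the optimal trajectory is carried by its limit set. By Lemma C.1, this set lies in $G_2(c)$ for $K\ge\|c\|_{C^2}$. Proposition C.2 and (F3) then bound the entropy by $\ell-\lambda$. If $\ell\ge2\lambda$, the bound $\lambda$ is trivial.

For the reverse inequality, (14) gives $\nu(I_n(\theta))\le Cn^2e^{-h^*n}$ for all $\theta$. So $\nu$ vanishes on sets of Hausdorff dimension less than $h^*/\lambda$.

With $x=s_0+\theta/(b-1)$, we have $s_t=b^tx-\theta/(b-1)$. Suppose that the closure of this orbit has entropy less than $h<h^*$. Then, for some $N$, the base-$b$ expansion of $x$ contains at most $e^{hN}$ distinct blocks of length $N$. Such $x$ form a countable union of sets of dimension at most $h/\lambda$. The corresponding parameters have $\nu$-measure zero, which proves the entropy formula.

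The statement on local dimension follows from (2) when $\ell<2\lambda$. When $\ell\ge2\lambda$, the bound on $\nu(I_n)$ gives lower local dimension at least one, and no measure on the circle has upper local dimension greater than one on a set of positive measure. ∎
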